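# A Nearly Optimal Global Minimization Algorithm for Submodular Convex-plus-Concave Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f=h+g$ on $[0,1]^n$, where $h$ is convex, $g$ is concave, both have a known Lipschitz bound, and $f$ is submodular. The last condition is vacuous for $n=1$. For each fixed $n$, we give a deterministic algorithm that finds an $\epsilon$-optimal point with $O(\epsilon^{-n/(n+1)}\log^{3n+1}(1/\epsilon))$ evaluations of $h$ and $g$. We also prove that every algorithm, randomized or not, needs $\Omega(\epsilon^{-n/(n+1)})$ evaluations in the worst case. The lower bound persists when $h$ and $g$ are smooth, $g$ is known in advance, and $h$ plus any convex function can be minimized at unit cost. Thus the optimal exponent is $n/(n+1)$ in every dimension.

## 1. Introduction

The subject of this paper is the problem

$$\min\{f(x)\mid x\in X\},\qquad X=[0,1]^n, \tag{P}$$

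where $f=h+g$, $h$ is convex, $g$ is concave, and $f$ is *submodular*:

$$f(x\wedge y)+f(x\vee y)\le f(x)+f(y).$$

Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. For smooth $f$, submodularity says that the off-diagonal entries of the Hessian are nonpositive. The diagonal is unrestricted, so there may be many local minima.

We normalize $h$ and $g$ to have Lipschitz constant at most $1$ in the $\ell_1$ norm $|\cdot|$. Neither part is assumed to be differentiable or submodular. An *evaluation* at $x$ returns the exact values $h(x)$ and $g(x)$. We seek an *$\epsilon$-optimal* point, that is, an $x\in X$ with $f(x)\le\min_X f+\epsilon$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on $n$.

Every function of one variable is submodular. So for $n=1$, (P) is the problem of Jacobsen and Torabi [1]. They solve it by a sequence of convex programs, using the order of the line to discard whole intervals, but give no bound on the number of programs. Submodularity allows an order argument of this kind in several variables. We ask how many evaluations, or convex programs, are then needed.

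For $n=1$ the answer is of order $\epsilon^{-1/2}$, as follows from the sandwich approximation of convex functions; see Rote [2]. In $n$ variables without submodularity, order $\epsilon^{-n/2}$ is necessary even for functions with bounded second derivatives [3]. Pirani [4] has recently studied how the choice of decomposition affects the iteration count of cutting-plane methods for such problems.

Submodular minimization on lattices goes back to Topkis [5]. For fixed $n$, the array-searching method of Aggarwal and Park [6], applied to a grid, solves (P) with $\epsilon^{-1}$ evaluations up to logarithmic factors. Bach [7] and Axelrod, Liu and Sidford [8] obtain bounds polynomial in $n$, with higher powers of $1/\epsilon$. These methods make no use of the decomposition. As far as we know, for $n\ge2$ the optimal exponent for (P) was known only to lie between $1/2$ and $1$.

We show that it is $n/(n+1)$. Theorem 5 gives the upper bound

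$$O\big(\epsilon^{-n/(n+1)}\log^{3n+1}(1/\epsilon)\big),$$

and Theorem 7 gives the lower bound $\Omega(\epsilon^{-n/(n+1)})$ for a much stronger oracle. Hence access to the two parts lowers the exponent in every dimension, but not to its one-dimensional value when $n\ge2$. Submodular functions with bounded second derivatives have exponent $1/2$ (Section 4), so they are strictly easier.

The exponent comes from balancing two counts. An increasing path crosses about $1/\ell$ cubes of side $\ell$. In a cube where the slopes of $h$ and $g$ are nearly constant along an increasing direction, submodularity makes $f$ behave like a convex function. Each remaining cube uses up, on average, a cell of side $\epsilon/\ell$ in the space of slopes, and there are only about $(\ell/\epsilon)^n$ such cells. The counts agree when $\ell=\epsilon^{n/(n+1)}$.

Several ingredients are known. Theorem 1 and the nested subdivision are those of [5, 6]. The translation argument in Theorem 3 is an approximate version of one used for L-convex functions [9]. Counting positions and slopes together is familiar from polyhedral approximation [10], and hiding a small dip is the usual way to prove lower bounds [3]. The main new steps are Theorem 4, which locates the difficult boxes by convex programs, and the construction in Section 5.

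Section 2 proves the results on which the algorithm of Section 3 rests. Section 4 treats two special cases, and Section 5 proves the lower bound.

## 2. Main Results

For the analysis we extend the data to $\mathbb R^n$. Let $\pi$ be the coordinatewise projection onto $X$, and set

$$h(x)=h(\pi x)+|x-\pi x|,\qquad g(x)=g(\pi x)-|x-\pi x|.$$

Since $|x-y|=|x-\pi x|+|\pi x-y|$ for $y\in X$, the extension of $h$ equals $\min_{y\in X}(h(y)+|x-y|)$. It is therefore convex and $1$-Lipschitz. The same holds for $k=-g$. The extension of $f$ is $f\circ\pi$, which is submodular because $\pi$ preserves $\wedge$ and $\vee$. The algorithm itself makes evaluations only in $X$.

A *box* is a set $B=[a,b]=\{x\mid a\le x\le b\}$, possibly with some sides of length zero. Fix a coordinate $i$. The *slices* of $B$ are the boxes $B\cap\{x_i=t\}$. Its *profile* is the continuous function

$$\psi(t)=\min\{f(x)\mid x\in B,\ x_i=t\},\qquad a_i\le t\le b_i.$$

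We call $B$ *$\eta$-convex* if

$$\psi(t)\le\tfrac12\big(\psi(t-s)+\psi(t+s)\big)+\eta\qquad\text{whenever } t\pm s\in[a_i,b_i].$$

The first theorem replaces an arbitrary box by two smaller ones.

**THEOREM 1.** *If $y\in B=[a,b]$ and $f(y)\le\psi(y_i)+\delta$, then the minimum of $f$ on $[a,y]\cup[y,b]$ is at most $\min_B f+\delta$.*

*Proof.* Let $x$ minimize $f$ on $B$. If $x_i\le y_i$, then $x\vee y$ lies in the slice through $y$. Hence

$$f(x\wedge y)\le f(x)+f(y)-f(x\vee y)\le f(x)+\delta,$$

and $x\wedge y\in[a,y]$. If $x_i\ge y_i$, exchange the roles of $\wedge$ and $\vee$. ∎

For an $\eta$-convex box, one smaller box suffices. Submodularity is not used in the next theorem.

**THEOREM 2.** *Let $B$ be $\eta$-convex and let $t_1<t_2$ trisect $[a_i,b_i]$. For $\nu=1,2$, let $y^\nu$ be $\delta$-optimal on the slice at $t_\nu$. Put $B'=B\cap\{x_i\le t_2\}$ if $f(y^1)\le f(y^2)$, and $B'=B\cap\{x_i\ge t_1\}$ otherwise. Then*

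$$\min_{B'}f\le\min_B f+2\delta+4\eta.$$

*Proof.* We first recall why $\psi$ exceeds each of its chords by at most $2\eta$ (compare [11]). Let $e$ be the largest excess, attained at $t$. Apply the midpoint inequality to the nearer endpoint of the chord and its reflection in $t$. This gives $e\le e/2+\eta$.

By symmetry, assume $f(y^1)\le f(y^2)$. Then $\psi(t_1)\le\psi(t_2)+\delta$. For $t\in(t_2,b_i]$, write $t_2=\lambda t_1+(1-\lambda)t$, where $\lambda\le1/2$. Then

$$\psi(t_1)-\delta\le\psi(t_2)\le\lambda\psi(t_1)+(1-\lambda)\psi(t)+2\eta.$$

Therefore $\psi(t_1)\le\psi(t)+2\delta+4\eta$. ∎

For a compact convex set $Q$, define the compact convex set of slopes

$$P(Q)=\operatorname{conv}\partial h(Q)+\operatorname{conv}\partial k(Q)\subset[-2,2]^n.$$

The following criterion uses information outside $B$. This is essential, since the boxes to which we apply it are often lower-dimensional.

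**THEOREM 3.** *Let $u\ge0$ satisfy $u_i\ge(b_i-a_i)/2>0$, and let $Q$ contain both $B$ and $B+u$. If $(p-p')\cdot u\le\eta$ for all $p,p'\in P(Q)$, then $B$ is $\eta$-convex.*

*Proof.* Let $s\ge0$, and let $x,y\in B$ attain $\psi(t-s)$ and $\psi(t+s)$. Put

$$d=(s/u_i)u,\qquad z=x\vee(y-d),\qquad z'=(x+d)\wedge y.$$

Since $d\ge0$, both $z$ and $z'$ lie in $[x\wedge y,x\vee y]\subset B$. Both have $i$th coordinate $t$. Also $(x+d)\vee y=z+d$. Submodularity, applied to $x+d$ and $y$, gives

$$f(z)+f(z')\le f(x)+f(y)+\big[f(x+d)-f(x)\big]-\big[f(z+d)-f(z)\big].$$

By convexity of $h$ and $k$, the difference of the two brackets is at most $(p-p')\cdot d$, where

$$p\in\partial h(x+d)+\partial k(z+d),\qquad p'\in\partial h(z)+\partial k(x).$$

As $s\le u_i$, the four points involved lie in $Q$, and $(p-p')\cdot d\le\eta$. Thus $2\psi(t)\le\psi(t-s)+\psi(t+s)+\eta$. ∎

We do not test this criterion box by box. Instead we treat many boxes together and mark a small set containing all those that fail to be $\eta$-convex.

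A *chain* is a sequence of boxes $B_j=[a^j,b^j]\subset X$, $j=1,\dots,J$, with $b^j\le a^{j+1}$. A *window* is a set of consecutive indices $W=\{j_1,\dots,j_2\}$. We write $\#W$ for its cardinality and $B(W)=[a^{j_1},b^{j_2}]$ for its enclosing box.

Fix $0<\sigma<1$ and put

$$\ell=\sigma^n,\qquad \eta=40\sigma\ell. \tag{1}$$

Call a window *heavy* if $|b^{j_2}-a^{j_1}|>\ell\,\#W$. Call an index *regular* if it lies in no heavy window.

For $D\in\{\sigma,2\sigma,4\sigma,\dots\}$ with $D\le2$, let $G_D$ consist of the points of $\sigma\mathbb Z^n\cap[-2,2]^n$ having at least one coordinate in $D\mathbb Z$. For a slope $r$, define the convex function

$$\varphi_r(x)=h(x)+k(x)-r\cdot x.$$

*Marking procedure.* The input is a chain whose $i$th sides all have length in $[w/2,w]$, for some $w>0$.

(a) Mark every index that is not regular.

(b) For each $D$ and each $r\in G_D$, start with $W=\{1,\dots,J\}$ and repeat the following while $\#W\ge30D/\sigma$. Put $t=\lfloor\#W/3\rfloor$, and let $W^-$ and $W^+$ be the first and last $t$ indices of $W$. Find $\sigma\ell$-optimal solutions of the two convex programs

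$$\min\{\varphi_r(x)\mid x\in B(W^\pm)\}. \tag{2}$$

Delete from $W$ the block with the larger computed value, breaking ties arbitrarily. When the repetition ends, mark the indices left in $W$.

**THEOREM 4.** *The procedure marks $O(\sigma^{-n}\log(2/\sigma))$ boxes and solves $O(\sigma^{-n}\log(2J))$ programs (2). Every unmarked box is $\eta$-convex.*

*Proof.* Take a minimal family of heavy windows covering the irregular indices. It splits into two families of pairwise disjoint windows. Within each family the enclosing boxes form a chain, so their $\ell_1$ diameters sum to at most $n$. Hence (a) marks at most $2n/\ell$ indices.

Next, $\#G_D=O(D^{-1}\sigma^{1-n})$. Each $r\in G_D$ marks fewer than $30D/\sigma$ indices. It uses $O(\log(2J))$ programs, since each deletion removes at least a fifth of $W$. Summing over $D$ gives both counts.

Now suppose that $j$ is regular and $B_j$ is not $\eta$-convex. We show that (b) marks $j$. Put

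$$c=a^j,\qquad Q=B_j+\{u\ge0\mid |u|\le5\ell\},\qquad P=P(Q),$$

$$U=\{u\ge0\mid u_i\ge w/2,\ |u|\le5\ell\}.$$

Regularity gives $|b^j-a^j|\le\ell$. Thus $U$ is nonempty, and $|x-c|\le6\ell$ on $Q$.

By Theorem 3, $\max_{q\in P-P}q\cdot u>\eta$ for every $u\in U$. The minimax theorem gives $p^+,p^-\in P$ such that $q=p^+-p^-$ satisfies

$$q\cdot u\ge\eta\qquad\text{for all }u\in U. \tag{3}$$

Let $V$ be the $\ell_\infty$ diameter of $P$. By (1) and (3), $8\sigma\le V\le4$. So one of the values of $D$ used in (b) satisfies $2D\le V<4D$.

Every element of $P$ is an approximate subgradient of $h+k$ at $c$. To see this, take $x\in Q$, $p\in\partial h(x)$ and $p_0\in\partial h(c)$. For every $z$,

$$h(z)\ge h(c)+p_0\cdot(x-c)+p\cdot(z-x)\ge h(c)+p\cdot(z-c)-6V\ell.$$

The same holds for $k$. Taking convex combinations and adding, we obtain

$$(h+k)(z)\ge(h+k)(c)+p\cdot(z-c)-48D\ell\qquad(p\in P). \tag{4}$$

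Consider the convex set $P'=\frac12P+\frac14(p^++p^-)$. Every $r'\in P'$ satisfies $r'\pm q/4\in P$. The $\ell_\infty$ diameter of $P'$ is $V/2\ge D$, so some $r'\in P'$ has a coordinate in $D\mathbb Z$. Round its other coordinates toward zero to multiples of $\sigma$. This gives $r\in G_D$ with $|r-r'|_\infty\le\sigma$. Applying (4) to $r'\pm q/4$ yields

$$\varphi_r(z)-\varphi_r(c)\ge\tfrac14|q\cdot(z-c)|-\sigma|z-c|-48D\ell. \tag{5}$$

We claim that the search for this pair $(D,r)$ never deletes $j$. Suppose $j\in W^-$, and let $z\in B(W^+)$. At least $t$ boxes lie between the two blocks, so

$$z-c\ge0,\qquad z_i-c_i\ge tw/2.$$

By regularity of $j$, we also have $|z-c|\le\ell\,\#W\le5t\ell$. Thus $(z-c)/t\in U$. Since $t\ge10D/\sigma$, relations (1), (3) and (5) give

$$\varphi_r(z)-\varphi_r(c)\ge10t\sigma\ell-5t\sigma\ell-48D\ell\ge2D\ell>\sigma\ell.$$

As $c\in B(W^-)$, the computed value for $W^+$ is strictly the larger, and $W^+$ is deleted.

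If $j\in W^+$ and $z\in B(W^-)$, then $(c-z)/t\in U$, and the same calculation shows that $W^-$ is deleted. Indices in neither block are not deleted at this step. Therefore $j$ survives and is marked. ∎

## 3. The Algorithm

Keep the parameters (1), with $\eta<1$, and put $T=\lceil\log_{3/2}(1/\eta)\rceil$. We define procedures $A_1,\dots,A_{n+1}$. The input to $A_i$ is a chain whose boxes have sides of length zero in coordinates $1,\dots,i-1$. Its output is one point in each box. Problem (P) is solved by applying $A_1$ to the single box $X$.

*Step 0.* If $i=n+1$, the boxes are points; return them. Otherwise take the input boxes as the current boxes and set $s=0$.

*Step 1.* Put $w=(2/3)^s$. Call a current box *active* if its $i$th side has length in $(2w/3,w]$. Apply the marking procedure to the chain of active boxes.

*Step 2.* Apply $A_{i+1}$ to the slices of the active boxes at their first trisection points. Apply it again to the slices at their second trisection points. For each active box this gives points $y^1,y^2$. Evaluate $f$ at them.

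*Step 3.* Replace each marked active box $[a,b]$ by $[a,y^1]$ and $[y^1,b]$. Replace each unmarked active box by the box $B'$ of Theorem 2. Increase $s$ by one. If $s<T$, go to Step 1.

*Step 4.* Apply $A_{i+1}$ to the faces $x_i=a_i$ of all current boxes, and evaluate $f$ at the resulting points. For each input box, return the best of these points among the boxes descended from it.

The current boxes always form a chain, and so does any selection of one slice from each of them. All the recursive calls are therefore legitimate.

**THEOREM 5.** *Fix $n$, and let $0<\epsilon\le1/3$. For a suitable $\sigma$, the algorithm finds an $\epsilon$-optimal point for (P) with*

$$O\big(\epsilon^{-n/(n+1)}\log^{3n+1}(1/\epsilon)\big)$$

*evaluations. This includes the evaluations used to solve the convex programs (2).*

*Proof.* We first bound the error $\delta_i$ of $A_i$ on each input box, starting from $\delta_{n+1}=0$. Before round $s$, every current box has $i$th side at most $(2/3)^s$. At Step 4 these sides are at most $\eta$.

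By Theorems 1, 2 and 4, each round increases the minimum over the descendants of an input box by at most $2\delta_{i+1}+4\eta$. Since $f$ is $2$-Lipschitz, Step 4 loses at most $2\eta+\delta_{i+1}$. Hence

$$\delta_i\le(2T+1)(\delta_{i+1}+2\eta),\qquad\text{and so}\qquad \delta_1\le2n(2T+1)^n\eta.$$

Choose $\sigma$ so that $\eta=\epsilon/(C\log^n(1/\epsilon))$, with $C$ sufficiently large in terms of $n$. Then $\delta_1\le\epsilon$, $T=O(\log(1/\epsilon))$, and

$$\sigma^{-n}=(40/\eta)^{n/(n+1)}=O\big(\epsilon^{-n/(n+1)}\log^n(1/\epsilon)\big). \tag{6}$$

Only marked boxes increase the length of a chain. By Theorem 4, one round adds $O(\sigma^{-n}T)$ boxes. There are $T$ rounds at each of $n$ levels of recursion, so every chain has length $O(\sigma^{-n}T^2)$.

Each call of $A_i$ with $i\le n$ makes $2T+1$ recursive calls. In total there are $O(T^n)$ calls and $O(T^n)$ applications of the marking procedure. Steps 2 and 4 therefore use $O(\sigma^{-n}T^{n+2})$ evaluations, and Step 1 solves $O(\sigma^{-n}T^{n+1})$ convex programs.

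To solve (2), run the same algorithm on one box, with $\varphi_r$ in place of $f$ and with nothing marked. This is ordinary nested trisection. All profiles of $\varphi_r$ are convex, so Theorem 2 applies, and $\varphi_r$ is $4$-Lipschitz. With $T'$ rounds per level, the error is $O((2T'+1)^n(2/3)^{T'})$ and the number of evaluations is $O(T'^n)$. Some $T'=O(T)$ makes the error at most $\sigma\ell$.

The total is thus $O(\sigma^{-n}T^{2n+1})$ evaluations, and (6) completes the proof. ∎

## 4. Discussion and Modifications of the Algorithm

Separate access to $h$ and $g$ is necessary for Theorem 5. Already for $n=1$, the functions $|x-c|-\max\{|x-c|,2\epsilon\}$ belong to our class. They have a dip of depth $2\epsilon$ and vanish outside an interval of length $4\epsilon$. Finding the dip from values of $f$ alone takes $\Omega(1/\epsilon)$ queries.

If the concave part is itself submodular, a simpler marking rule restores the one-dimensional exponent.

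**THEOREM 6.** *Suppose in addition that $g$ is differentiable and submodular, and that an evaluation also returns $\nabla g$. Then, for fixed $n$, an $\epsilon$-optimal point can be found with $O(\epsilon^{-1/2}\log^{2n+1}(1/\epsilon))$ evaluations.*

*Proof.* Each partial derivative of $g$ is nonincreasing in its own variable, by concavity, and in the other variables, by submodularity. Thus on $B_j$ the tangent of $g$ at $a^j$ exceeds $g$ by at most

$$\Gamma_j=\big(\nabla g(a^j)-\nabla g(b^j)\big)\cdot(b^j-a^j).$$

Mark $B_j$ when $\Gamma_j>\eta$. On an unmarked box, $f$ lies between a convex function and that function minus $\eta$, so the box is $\eta$-convex.

Along a chain, $\sum_j|b^j-a^j|\le n$ and $\sum_j|\nabla g(a^j)-\nabla g(b^j)|\le2n$. The Cauchy–Schwarz inequality gives $\sum_j\sqrt{\Gamma_j}\le\sqrt2\,n$. Hence $O(\eta^{-1/2})$ boxes are marked in each round. The proof of Theorem 5 now gives $O(\eta^{-1/2}T^{n+1})$ evaluations, with the same choice of $\eta$. ∎

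After scaling, Theorem 6 covers every submodular $f$ with bounded second derivatives. Indeed, the representation used in [1] becomes $h=M\sum x_i^2$, $g=f-h$, and this $g$ is submodular. For that smooth case the exponent $1/2$ also follows from [6] on a grid of mesh $\sqrt\epsilon$.

The dimension in Theorem 5 may be replaced by the number of variables on which $g$ depends. Suppose these are $x_1,\dots,x_p$, and let $\bar h(x_1,\dots,x_p)$ be the minimum of $h$ over the remaining variables. Then $\bar h$ is convex and $1$-Lipschitz. The sum $\bar h+g$ is submodular, because partial minimization preserves submodularity [5]. So (P) is solved by

$$O\big(\epsilon^{-p/(p+1)}\log^{3p+1}(1/\epsilon)\big)$$

exactly solved convex programs, with a constant depending only on $p$.

We have not optimized the logarithmic factors or the constants, and we make no claim of efficiency when the dimension of the nonconvex part grows.

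## 5. Perturbations and the Lower Bound

We now allow a stronger oracle. The function $g$ is given in advance. In one *call*, the algorithm chooses a lower semicontinuous convex function $\omega:X\to(-\infty,+\infty]$, not identically $+\infty$. It receives a minimizer of $h+\omega$, together with the value and all derivatives of $h$ there.

An evaluation is the special case in which $\omega$ is the indicator of a point. The programs (2), and the programs obtained by linearizing $g$ as in [1], are also single calls.

**THEOREM 7.** *Fix $n\ge1$. Suppose that a possibly randomized algorithm makes at most $N$ calls and, on every instance of (P) with $h,g\in C^\infty$, returns an $\epsilon$-optimal point with probability at least $2/3$. Then $N=\Omega(\epsilon^{-n/(n+1)})$ as $\epsilon\to0$.*

*Proof.* For each integer $m\ge1$, we construct an instance with $m^n$ disjoint balls, any one of which can hide a dip of depth $\Omega(m^{-n-1})$. The function has a valley that changes direction at each of $n$ successive scales.

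In this proof $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes constants depending only on $n$. We use the fact that a smooth function on $X$ is submodular if its off-diagonal second derivatives are nonpositive.

*(i) Building blocks.* Fix a smooth $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|y\|\le1/2$ and $0$ for $\|y\|\ge3/4$. Fix a smooth, even, convex function $S$ with bounded derivative and with $S(t)=t^2$ on $[-2,2]$. For $v\in[1,2]^n$, put

$$E_v(y)=\sum_{\alpha<\beta}\Big(\frac{y_\alpha}{v_\alpha}-\frac{y_\beta}{v_\beta}\Big)^2,\qquad K_v(y)=\sum_{\alpha<\beta}S\Big(\frac{y_\alpha}{v_\alpha}-\frac{y_\beta}{v_\beta}\Big).$$

Both are zero if $n=1$. They are nonnegative, convex, invariant under translation along $v$, and equal to each other on the unit ball. The off-diagonal second derivatives of $E_v$ are at most $-1/2$, and those of $K_v$ are nonpositive. Moreover, $\|\nabla K_v\|\le C$ and $K_v(y)\le C\|y\|$.

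Let $0<\theta\le1/2$, and put

$$v^0=(1,\dots,1),\qquad v^j=v^0+\theta e_j\ \ (1\le j\le n),\qquad \rho=\frac1{14nm},$$

where $e_j$ is the $j$th unit vector. The vectors $v^1,\dots,v^n$ form a basis. Define

$$\Phi_j(y)=\chi(y)\Big[E_{v^j}(y)-E_{v^{j-1}}(y)+\theta\rho K_{v^j}(y/\rho)\Big].$$

On the unit ball, $\rho K_{v^j}(y/\rho)$ and its gradient are bounded independently of $\rho$. Also, the coefficients of $E_{v^j}-E_{v^{j-1}}$ are $O(\theta)$. The product rule therefore gives $\|\nabla\Phi_j\|\le C$ and

$$\nabla^2\Phi_j(y)=\frac{\theta\chi(y)}{\rho}\,\nabla^2K_{v^j}(y/\rho)+Z_j(y),\qquad \|Z_j(y)\|\le C\theta. \tag{7}$$

Fix $\theta$, depending only on $n$, so that $\|Z_j\|\le1/2$. The first term in (7) is positive semidefinite and has nonpositive off-diagonal entries.

*(ii) Nested balls.* For $0\le j\le n$, put

$$R_j=\tfrac12\rho^j,\qquad \kappa_j=\frac1m\Big(1+\frac\theta\rho\Big)^j.$$

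Since $\theta\le\rho+\theta\le1$,

$$\frac{\theta^j}{2m}\le\kappa_jR_j\le\frac1{2m}. \tag{8}$$

Let $\mathcal C_0$ consist of the center $c^0$ of $X$, and let

$$\mathcal C_j=\{c+3tR_jv^j\mid c\in\mathcal C_{j-1},\ t=1,\dots,m\}.$$

The *balls of level $j$* have radius $R_j$ and centers in $\mathcal C_j$. For $j\ge1$, each lies in the concentric ball of half the radius of its parent, because

$$3mR_j\|v^j\|+R_j\le7nmR_j=R_{j-1}/2.$$

Centers with the same parent are at least $3R_j$ apart. Hence there are $m^j$ pairwise disjoint balls of level $j$. Let $U_j$ be their union.

*(iii) The valley.* Define $f_0(x)=\kappa_0E_{v^0}(x-c^0)$ and

$$f_j(x)=f_{j-1}(x)+\kappa_{j-1}R_{j-1}^2\sum_{c\in\mathcal C_{j-1}}\Phi_j\Big(\frac{x-c}{R_{j-1}}\Big).$$

We show by induction that $f_j$ is nonnegative and submodular, and that

$$f_j(x)=\kappa_jE_{v^j}(x-c)\qquad\text{on the ball of level $j$ with center $c$}. \tag{9}$$

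This is clear for $j=0$. For $j\ge1$, we have $f_j=f_{j-1}$ outside $U_{j-1}$. On a ball of level $j-1$, with $y=(x-c)/R_{j-1}$, the induction hypothesis gives

$$f_j(x)=\kappa_{j-1}R_{j-1}^2\Big[(1-\chi(y))E_{v^{j-1}}(y)+\chi(y)\big(E_{v^j}(y)+\theta\rho K_{v^j}(y/\rho)\big)\Big]\ge0.$$

The Hessian there is $\kappa_{j-1}(\nabla^2E_{v^{j-1}}+\nabla^2\Phi_j)$. By (7), its off-diagonal entries are nonpositive, and it is bounded below by $-\kappa_{j-1}I$.

On a child ball, $\chi(y)=1$, and $y$ differs from a multiple of $v^j$ by a vector of norm at most $\rho$. Thus $\rho K_{v^j}(y/\rho)=E_{v^j}(y)/\rho$, which proves (9).

*(iv) The perturbations.* Fix $0<\gamma\le1$ with $\gamma\|\nabla^2\chi\|\le1/2$. For $c\in\mathcal C_n$, put

$$f^c(x)=f_n(x)-\gamma\kappa_nR_n^2\,\chi\Big(\frac{x-c}{R_n}\Big).$$

By (9), $f^c$ is submodular, and its Hessian is bounded below by $-\kappa_nI$ on the ball about $c$. Outside that ball $f^c=f_n\ge0$. At the center, (8) gives

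$$f^c(c)=-\gamma\kappa_nR_n^2\le-m^{-n-1}/C. \tag{10}$$

By (8), the functions $f_n$ and $f^c$ have Lipschitz constant at most $C$. By the Hessian estimates above, each has Hessian bounded below by

$$-\sum_{j=0}^n\kappa_j\mathbf 1_{U_j}(x)\,I. \tag{11}$$

*(v) The decomposition.* Let $\lambda_1,\dots,\lambda_n$ be the linear forms dual to $v^1,\dots,v^n$. Each center of level $j$ has the form

$$c^0+\sum_{l\le j}3t_lR_lv^l,\qquad 1\le t_l\le m.$$

So each $\lambda_l$ takes at most $m$ values on $\mathcal C_j$. Consequently $\lambda_l(U_j)$ is covered by $m$ intervals of length $CR_j$.

Choose smooth convex functions $H_{jl}$ of one variable with $H_{jl}''\ge\kappa_j$ on these intervals and

$$|H_{jl}'|\le Cm\kappa_jR_j\le C.$$

The last inequality is (8). Since $\sum_l\lambda_l(d)^2\ge\|d\|^2/C$ for all $d$, a sufficiently large constant $C'$ makes

$$H(x)=\|x\|^2+C'\sum_{j=0}^n\sum_{l=1}^nH_{jl}(\lambda_l(x))$$

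satisfy $\nabla^2H\succeq\big(2+\sum_j\kappa_j\mathbf 1_{U_j}\big)I$. Put

$$g=-H,\qquad h^0=H+f_n,\qquad h^c=H+f^c.$$

Then $g$ is concave, and by (11) the functions $h^0$ and $h^c$ are strongly convex. All are smooth and have Lipschitz constants on $X$ bounded independently of $m$. After division by one constant, they define instances of (P). The estimate (10) remains valid with a larger $C$.

*(vi) Counting calls.* Fix the random choices of the algorithm and run it on $(h^0,g)$. Suppose that a call returns a minimizer $\hat x$ of $h^0+\omega$ outside the closed ball of level $n$ about $c$. Then $h^c=h^0$ near $\hat x$, so $\hat x$ is a local minimizer of $h^c+\omega$. By strong convexity it is the unique global minimizer. The answer to this call is therefore the same for $h^c$.

The returned points and the final output meet at most $N+1$ balls of level $n$. For every other center $c$, the run on $(h^c,g)$ is identical, and its output has nonnegative objective value. By (10), this output is not $\epsilon$-optimal when $m^{-n-1}/C>\epsilon$.

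Averaging over $c\in\mathcal C_n$ and over the random choices gives $N+1\ge\frac23m^n$. Taking $m=\lfloor(2C\epsilon)^{-1/(n+1)}\rfloor$ proves the theorem. ∎
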